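# Tuck's incompressibility function for the zeta zeros: a sub-Poissonian tail on the Riemann hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tuck found numerically that $Q=D'^2/(D'^2-DD'')$, where $D(x)$ is a real form of $\zeta(\frac12+ix)$, is hardly ever large. Berry and Shukla accounted for this with a random-matrix model. Assuming the Riemann hypothesis, and nothing about the statistics of the zeros, we prove it for zeta itself. For large $T$, the fraction of $T\le x\le 2T$ on which $Q>q$ is at most $(C/(q\log q))^q$, uniformly for $q\ge2$, and $Q(x)\le(\frac12+o(1))\log x/\log\log x$. On the same hypothesis, the tail bound also holds for clusters of more than $q$ zeros within a mean spacing, and for gaps exceeding $q$ mean spacings. Large clusters are therefore rarer than for Poisson points of any fixed density. Without the Riemann hypothesis, the tail bound for $Q$ holds with an extra term $C\sqrt\delta$, where $\delta$ is the fraction of zeros below height $3T$ that lie off the critical line.

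## 1. Introduction

On the critical line, the zeta function can be replaced by the real function

$$D(x)=x^{1/4}\exp(\tfrac14\pi x)\,\pi^{-ix/2}\,\Gamma(\tfrac14+\tfrac12ix)\,\zeta(\tfrac12+ix),\tag{1.1}$$

and Tuck's incompressibility function is

$$Q(x)=\frac{D'^2(x)}{D'^2(x)-D(x)D''(x)}.\tag{1.2}$$

In computations up to $x=3\times10^7$, reported by Berry and Shukla [1], Tuck saw no negative value of $Q$ and none as large as $2.87$. Berry and Shukla found that the observed distribution is reproduced by eigenvalues of the Gaussian unitary ensemble (GUE). For Poisson-distributed zeros they obtained a much slower decay:

$$P(Q)\approx\sqrt{\frac{2}{\pi Q}}\;t_c\exp(-\tfrac12t_c^2Q),\qquad t_c=1.3069\ldots\quad(Q\gg1).\tag{1.3}$$

The matrix integral that they introduced was later analysed in [2, 3]. These studies concern models of the zeros, and we know of no theorem on the tail of $Q$ for the function (1.1). Our aim is to prove Tuck's observation from the Riemann hypothesis (RH) alone, and to show how the conclusion is affected if RH fails.

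Two elementary observations indicate what must be controlled. First, at a real zero $Q$ equals the multiplicity [1], so clusters can make $Q$ large. Second, $Q$ can be large without any cluster. If the zeros $1,\dots,n$ are divided out of $\sin\pi x$, then near $x=n/4$ we have $D'/D\approx\log3$ and $-(D'/D)'\approx16/(3n)$, so that $Q\approx0.23n$. Upper bounds on the number of zeros in short intervals are therefore not enough.

To treat both mechanisms together, we take $T\le x\le2T$, write $L=\log T$, and introduce

$$R(x)=\frac{D'^2(x)+\frac14L^2D^2(x)}{D'^2(x)-D(x)D''(x)}.\tag{1.4}$$

At multiple zeros, $Q$ and $R$ are defined by continuity. Wherever $R$ is positive, $0\le Q\le R$.

Divide $[T,2T]$ into $\lceil TL/2\pi\rceil$ closed *cells* of equal length $h\le2\pi/L$, so that a cell is asymptotically one mean spacing long. Call a cell *$q$-regular* if $0<R\le q$ throughout it and it contains at most $q$ real zeros of $D$. (Zeros are always counted with multiplicity.) Let $f_T(q)$ be the fraction of cells that are not $q$-regular. Let $\delta(T)$ be the fraction of the zeros of zeta with ordinates in $(0,3T]$ that lie off the critical line.

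**Theorem 1.** *There are absolute constants $C$ and $T_0$ such that, for all $T\ge T_0$ and $q\ge2$,*

$$f_T(q)\le\left(\frac{C}{q\log q}\right)^q+C\sqrt{\delta(T)}.\tag{1.5}$$

*In particular, on RH,*

$$\frac1T\operatorname{meas}\{T\le x\le2T:\ Q(x)>q\}\le\left(\frac{C}{q\log q}\right)^q.\tag{1.6}$$

**Theorem 2.** *If $T\ge T_0$ and RH holds up to height $3T$, then for all $T\le x\le2T$*

$$0\le Q(x)\le\frac{L}{2\log L}+O\!\left(\frac{L}{(\log L)^2}\right).\tag{1.7}$$

Thus, on RH, no exponential law such as (1.3) can describe the tail for zeta, whatever the coefficient in the exponent.

The last term of (1.5) is not known to be small unconditionally. It does tend to zero on Montgomery's pair correlation conjecture, which Goldston, Lee, Schettler and Suriajaya [4] have shown, without RH, to imply $\delta(T)\to0$.

The closest earlier results concern counts of zeros. Fujii's moment method [5] gives exponential tails unconditionally (see [6] for explicit versions). On RH, Rodgers [7] proved that $q$ zeros fall in an interval of length $1/L$ with probability $O(\exp(-cq\log q))$, for a small constant $c$. He pointed out that this is the form of decay appropriate to a Poisson process, whereas repulsion suggests something faster. For $q$ growing sufficiently fast with $T$, Soundararajan [8] had obtained the exponent $-(1+o(1))q\log q$, with a positive correction of order $q\log\log q$.

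The exponent in (1.5) is

$$-q\log q-q\log\log q+O(q),$$

while for Poisson counts it is $-q\log q+O(q)$. So Theorem 1 shows that, on RH, the zeros are less compressible than independent points in the large-cluster limit. Theorem 2, evaluated at a zero, recovers the bound of Goldston and Gonek [9] on multiplicities, with the same constant $\frac12$.

In section 2 we derive a sharp inequality that bounds $Q$ by two smooth sums over zeros. In section 3 these are identified as the real and imaginary parts of a single sum over primes, using a formula of Selberg's type that underlies Soundararajan's bound for the moments of zeta [10]. Theorem 2 follows in section 4. Section 5 contains the proof of Theorem 1. As in Harper's work [11], different ranges of primes are treated with different moments; here the gain comes from narrow ranges next to the cutoff. Section 6 gives the consequences for moments, clusters and gaps, and section 7 gives numerical bounds for moderate $q$. Two technical estimates are proved in the appendices.

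Constants $C$, and those implied by $O$ and $\ll$, are absolute and may change from line to line. Throughout, $T$ is large.

## 2. An inequality for $Q$, illustrated by a lattice of multiple zeros

Write

$$S_1=D'/D,\qquad S_2=-S_1',\qquad\text{so that}\quad Q=S_1^2/S_2.\tag{2.1}$$

Suppose first that $D$ is a polynomial with $N$ real zeros $x_n$, and put $u_n=x-x_n$. Then $S_1=\sum u_n^{-1}$ and $S_2=\sum u_n^{-2}$, and the Cauchy–Schwarz inequality gives $Q\le N$. We need a version in which $N$ is replaced by a local count.

For any $\kappa>0$, define $s_1=S_1/\kappa$, $s_2=S_2/\kappa^2$ and

$$A=\sum_n\frac{\sin^2\kappa u_n}{(\kappa u_n)^2},\qquad B=s_1-\sum_n\frac{\sin\kappa u_n\cos\kappa u_n}{(\kappa u_n)^2}.\tag{2.2}$$

Here $A$ is a smoothed count of the zeros within about $1/\kappa$ of $x$, and $B$ measures the imbalance between the two sides of $x$. Neither is singular at the zeros. The real symmetric matrix

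$$\mathbf H=\begin{pmatrix}s_2-A&s_1-B\\ s_1-B&A\end{pmatrix}\tag{2.3}$$

is positive semidefinite, because

$$\mathbf H=\sum_n\frac{\mathbf v_n\mathbf v_n^{\mathsf T}}{(\kappa u_n)^2},\qquad \mathbf v_n=\begin{pmatrix}\cos\kappa u_n\\ \sin\kappa u_n\end{pmatrix}.\tag{2.4}$$

Complex zeros will spoil this positivity, so we allow an error $E$.

**Lemma 1.** *Let $s_1,s_2,A,B$ be real, let $E\ge0$, and suppose that $\mathbf H+E\mathbf I$ is positive semidefinite.*

*(a) If $A>E$, then $s_2>0$ and*

$$\frac{s_1^2}{s_2}\le\frac{A^2+B^2}{A-E}.\tag{2.5}$$

*(b) If $k>0$, $0<\varepsilon\le\frac1{10}$, $E\le\varepsilon k$ and $|A-iB-k|\le\varepsilon k$, then $s_2>0$ and*

$$\frac{s_1^2+k^2}{s_2}\le(1+5\varepsilon)k.\tag{2.6}$$

*Proof.* The determinant of $\mathbf H+E\mathbf I$ is non-negative, that is,

$$(A+E)s_2\ge(s_1-B)^2+A^2-E^2.\tag{2.7}$$

For (a), put $a^2=A^2-E^2>0$. Then $s_2>0$, and by Cauchy–Schwarz

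$$s_1^2\le\left((s_1-B)^2+a^2\right)\left(1+\frac{B^2}{a^2}\right)\le s_2\,\frac{a^2+B^2}{A-E}.$$

For (b), put $r^2=s_1^2+k^2$. The vector $(s_1-B,A)$ is within distance $\varepsilon k\le\varepsilon r$ of $(s_1,k)$. The right side of (2.7) is therefore at least $((1-\varepsilon)^2-\varepsilon^2)r^2=(1-2\varepsilon)r^2$. Also $0<A+E\le(1+2\varepsilon)k$. Hence $s_2>0$ and

$$\frac{r^2}{s_2}\le k\,\frac{1+2\varepsilon}{1-2\varepsilon}\le(1+5\varepsilon)k.\qquad\square$$

The extremal example is

$$D(x)=\sin^k\kappa x,\tag{2.8}$$

whose zeros form a lattice and have multiplicity $k$. Here $A=k$, $B=0$ and $Q=k\cos^2\kappa x$. So (2.5), with $E=0$, is attained at the zeros, and the left side of (2.6) equals $k$ everywhere.

## 3. The inequality for zeta: from zeros to primes

We return to (1.1). Let $z_n=x_n+iy_n$ be the zeros of $\Xi(z)=\xi(\frac12+iz)$, where $\xi$ is Riemann's entire function. They satisfy $|y_n|<\frac12$, and the complex ones occur in conjugate pairs. Let $x\in[T,2T]$ not be a zero, and put $u_n=x-z_n$. Since

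$$D(x)=-\frac{2\pi^{1/4}x^{1/4}\exp(\frac14\pi x)}{x^2+\frac14}\,\Xi(x),\tag{3.1}$$

the Hadamard product gives

$$S_2=\sum_nu_n^{-2}+O(x^{-2}).\tag{3.2}$$

Choose a real parameter $k$ with $1\le k\le L$, and set

$$\tau=2\kappa=L/k,\qquad X=e^\tau=T^{1/k}.\tag{3.3}$$

With this choice, $R=(s_1^2+k^2)/s_2$.

Define $A$, $B$ and $\mathbf H$ by (2.2) and (2.3). The sums converge absolutely and are real. By (3.2), the identity (2.4) still holds apart from an error $O(x^{-2})$ in one entry. For a real unit vector $\mathbf w$,

$$|\mathbf w^{\mathsf T}\mathbf v_n|^2\le|\cos\kappa u_n|^2+|\sin\kappa u_n|^2=\cosh2\kappa y_n\le X^{|y_n|}.$$

It follows that $\mathbf H+E\mathbf I$ is positive semidefinite, with

$$E(x)=\frac{C}{x^2}+\sum_{y_n\ne0}\frac{X^{|y_n|}}{\kappa^2|u_n|^2}.\tag{3.4}$$

**Lemma 2.** *Let $0<\varepsilon\le\frac1{10}$ and $\varepsilon k\ge1$. Suppose that $E\le1$ and $|A-iB-k|\le\varepsilon k$ at all points of a cell other than zeros of $D$. Then the cell is $(1+5\varepsilon)k$-regular.*

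*Proof.* Lemma 1(b) gives $0<R\le(1+5\varepsilon)k$ away from the zeros. At a zero, $R$ equals the multiplicity, and the upper bound persists by continuity.

Suppose that the cell contains $N$ real zeros. Each has $|\kappa u_n|\le\kappa h\le\pi/k$, and $(\sin\theta/\theta)^2\ge1-\theta^2/3$. Since $k\ge10$ and $\varepsilon k\ge1$,

$$(1+2\varepsilon)k\ge A+E\ge N\left(1-\frac{\pi^2}{3k^2}\right)\ge N(1-2\varepsilon).$$

Hence $N\le(1+5\varepsilon)k$. $\square$

The condition on $E$ is dealt with by the following estimate, proved in Appendix 1.

**Lemma 3.** *For $16\le k\le L$, the fraction of cells in which $E$ exceeds $1$ somewhere is $O(k\,\delta(T)^{3/4})$.*

It remains to evaluate $A-iB$. Integrate $-(\zeta'/\zeta)(s+w)X^ww^{-2}$ up the line $\operatorname{Re}w=1$, with $s=\frac12+ix$, and move the contour to the left. This gives the unconditional identity [10, Lemma 1]

$$\begin{aligned}\sum_{\ell\le X}\frac{\Lambda(\ell)}{\ell^s}\log\frac X\ell={}&-\tau\frac{\zeta'}{\zeta}(s)-\Big(\frac{\zeta'}{\zeta}\Big)'(s)-\sum_\rho\frac{X^{\rho-s}}{(\rho-s)^2}\\&+\frac{X^{1-s}}{(1-s)^2}-\sum_{j\ge1}\frac{X^{-2j-s}}{(2j+s)^2}.\end{aligned}\tag{3.5}$$

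Here $\Lambda$ is the von Mangoldt function and $\rho=\frac12+iz_n$ runs over the nontrivial zeros, so that $\rho-s=-iu_n$. The last two terms are $O(x^{-3/2})$. Stirling's formula applied to (1.1) gives

$$\frac{\zeta'}{\zeta}(s)=-iS_1-\frac12\log\frac x{2\pi}+O(x^{-1}),\qquad\Big(\frac{\zeta'}{\zeta}\Big)'(s)=S_2+O(x^{-1}).\tag{3.6}$$

Using (3.2), the right side of (3.5) becomes

$$\frac\tau2\log\frac x{2\pi}-\sum_n\frac{1-\cos\tau u_n}{u_n^2}+i\left(\tau S_1-\sum_n\frac{\sin\tau u_n}{u_n^2}\right)+O\!\left(\frac\tau x\right).$$

By (2.2), the first sum is $\frac12\tau^2A$ and the bracket is $\frac12\tau^2B$. Therefore

$$A-iB=\frac1\tau\log\frac x{2\pi}-\frac2{\tau^2}\sum_{\ell\le X}\frac{\Lambda(\ell)}{\ell^{1/2+ix}}\log\frac X\ell+O(x^{-1}).\tag{3.7}$$

By Mertens' estimate

$$\sum_{p\le y}\frac{\log p}p=\log y+O(1),\tag{3.8}$$

the squares and higher powers of primes contribute $O(1)$ to (3.7). Thus we reach the main result of this section:

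$$A-iB=k-F(x)+O(1),\qquad F(x)=\sum_{p\le X}\frac{2v_p(1-v_p)}{p^{1/2+ix}},\qquad v_p=\frac{\log p}{\tau}.\tag{3.9}$$

## 4. The largest possible $Q$

Take $X=L^2$, so that $\tau=2\log L$ and $k=L/(2\log L)$. Chebyshev's bound $\sum_{\ell\le y}\Lambda(\ell)\ell^{-1/2}\ll y^{1/2}$ gives

$$\sum_{\ell\le X}\frac{\Lambda(\ell)}{\sqrt\ell}\log\frac X\ell=\int_1^X\sum_{\ell\le y}\frac{\Lambda(\ell)}{\sqrt\ell}\,\frac{dy}y\ll L.$$

By (3.7), therefore, $|A-iB-k|\ll L/\tau^2=k/\tau$ throughout $[T,2T]$. Lemma 2 applies, with $\varepsilon=C/\log L$, to every cell on which $E\le1$. With Lemma 3, this shows that

$$f_T(q)\ll k\,\delta(T)^{3/4}\qquad\text{for}\quad q\ge\frac L{2\log L}\left(1+\frac{C}{\log L}\right).\tag{4.1}$$

When $\delta(T)=0$ the right side vanishes, which proves Theorem 2.

## 5. The tail of the distribution

We will use the following standard bound, proved in Appendix 2.

**Lemma 4.** *Let $G(x)=\sum_{p\le Y}a_pp^{-1/2-ix}$ and $V=\sum_{p\le Y}|a_p|^2/p$, and let $m$ be a positive integer with $Y^m\le T$. For $r>0$, the fraction of cells in which $|G|$ exceeds $r$ somewhere is $O\big((mV/r^2)^m\big)$.*

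Applying this to the whole of $F$, with $k$ close to $q$, would give a tail $(C\log^2q/q)^q$, which is larger than the Poisson tail for counts. Two features of $F$ allow us to do better. The primes near the cutoff $X$ have small weights, so their variance is small. The other primes form shorter sums, for which higher moments are available.

Let $q_1\le q\le L/\log L$, where $q_1$ is a large absolute constant, and choose

$$\lambda=\log q,\qquad\varepsilon=\frac1\lambda,\qquad k=\left\lfloor\frac q{1+5\varepsilon}\right\rfloor.\tag{5.1}$$

Then $\tau=L/k\ge\log L\ge\lambda$. For each integer $j$ with $0\le j<\lambda$, let $F_j$ be the part of $F$ containing the primes with

$$\frac j\lambda\le1-v_p<\frac{j+1}\lambda.\tag{5.2}$$

These blocks exhaust $F$.

In each block, $\log p$ lies in an interval of length $\tau/\lambda\ge1$, so $\sum(\log p)/p\ll\tau/\lambda$ by (3.8). Since $v_p^2\le(\log p)/\tau$, the variance of the block satisfies

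$$V_j=\sum_{\text{block }j}\frac{4v_p^2(1-v_p)^2}{p}\ll\frac{(j+1)^2}{\lambda^3}.\tag{5.3}$$

We apply Lemma 4 to $F_j$, with

$$Y=X^{1-j/\lambda},\qquad m_j=\left\lfloor k\left(1+\frac j\lambda\right)\right\rfloor,\qquad r_j=\frac{\varepsilon k}{4(j+1)^2}.\tag{5.4}$$

This is permitted, because $m_j(1-j/\lambda)\le k$ and $X^k=T$. Since $k\le m_j\le2k$ and $k\ge q/2$,

$$\frac{m_jV_j}{r_j^2}\le\eta_j\equiv\frac{C(j+1)^6}{q\lambda}.\tag{5.5}$$

For $q_1$ large enough, $\eta_j\le q^{-1/2}$ for every $j<\lambda$. Also $m_j-k\ge kj/\lambda-1$. Hence

$$\eta_j^{m_j}\le\eta_j^k\,q^{-(m_j-k)/2}\le q^{1/2}\left(\eta_je^{-j/2}\right)^k\le q^{1/2}\left(\frac C{q\lambda}\right)^k.\tag{5.6}$$

In the last step, the factor $e^{-j/2}$ supplied by the higher moment has absorbed $(j+1)^6$.

There are at most $\lambda+1$ blocks. Moreover $q-k\le6q/\lambda$, so $(q\lambda)^{q-k}\le e^{12q}$. The fraction of cells in which some $|F_j|$ exceeds $r_j$ somewhere is therefore at most $(C/(q\lambda))^q$.

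On all other cells, $|F|\le\sum r_j<\frac12\varepsilon k$. Since $\varepsilon k$ is large, (3.9) then gives $|A-iB-k|\le\varepsilon k$. As $(1+5\varepsilon)k\le q$, Lemmas 2 and 3 yield, with $\delta=\delta(T)$,

$$f_T(q)\le\left(\frac C{q\log q}\right)^q+Cq\,\delta^{3/4}.\tag{5.7}$$

For $q>L/\log L$, the same inequality follows from (4.1). For $2\le q<q_1$, it becomes trivial on increasing $C$. Thus (5.7) holds for all $q\ge2$.

If $\delta=0$, this is Theorem 1. If $\delta>0$, put $q_0=2\delta^{-1/4}\ge2$. For $q\le q_0$, the last term of (5.7) is $O(\sqrt\delta)$. For $q>q_0$, we use the fact that $f_T$ is non-increasing:

$$f_T(q)\le f_T(q_0)\ll q_0^{-2}+q_0\delta^{3/4}\ll\sqrt\delta.$$

This completes the proof of Theorem 1.

## 6. Moments of $Q$, clusters and gaps

In this section we assume RH. Brackets $\langle\cdots\rangle$ denote averages over $T\le x\le2T$.

**Corollary 1.** *On RH, uniformly for $T\ge T_0$ and $m\ge2$,*

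$$\langle Q^Q\rangle\le C,\qquad M_m\equiv\langle Q^m\rangle\le C\left(\frac m{\log m}\right)^m.\tag{6.1}$$

*Proof.* The first bound follows from (1.6), because $\sum_{q\ge2}(q+1)^{q+1}(C/(q\log q))^q$ converges. For the second, put $a=m/\log m$, so that $a\ge\sqrt m$. If $Q\ge a$, the inequality $\log y\le y/e$ gives

$$(Q/a)^m\le\exp(Q\log m/e)\le Q^Q.$$

So in all cases $Q^m\le a^m(1+Q^Q)$. $\square$

The Poisson moments corresponding to (1.3) grow like $(0.43\ldots m)^m$. The ratio of the zeta moments to these is therefore $O((2.33/\log m)^m)$. This is a counterpart, for the zeros themselves, of the small ratios of GUE to Poisson moments in table 3 of [1].

**Corollary 2.** *On RH, for $T\ge T_0$ and $q\ge2$, each of the following is at most $(C/(q\log q))^q$:*

*(a) the fraction of cells containing more than $q$ zeros;*

*(b) the fraction of zeros in $[T,2T]$ with multiplicity greater than $q$;*

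*(c) the fraction of spacings between consecutive zeros in $[T,2T]$ that exceed $2\pi q/L$.*

*Proof.* Part (a) is contained in Theorem 1. The number of zeros in $[T,2T]$ is asymptotic to the number of cells, so the fraction in (b) is $\ll\sum_{j\ge0}(q+j+1)f_T(q+j)$. This has the stated form after $C$ is increased.

For (c), introduce the phase

$$\phi(x)=-\arctan\frac{2S_1}L,\qquad\phi'(x)=\frac L{2R(x)}.\tag{6.2}$$

(A closely related phase is used in the study of the zeros of $\zeta'$; see [12].) Between consecutive distinct zeros, $\phi$ increases by $\pi$. If $0<R\le q$ there, the spacing is at most $2\pi q/L$. Every longer spacing thus meets a cell that is not $q$-regular, and a cell meets at most two such spacings. $\square$

Corollary 1 also supplies the control of the tail needed to pass from the GUE model to averages of $Q$. By the *GUE conjecture* we mean that, for $x$ uniform in $[0,T]$, the points $(x_n-x)L/2\pi$ converge in distribution to the sine process $\{w_j\}$. Define

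$$Q_\infty=\Big(\sum_jw_j^{-1}\Big)^2\Big/\sum_jw_j^{-2},\tag{6.3}$$

where the first sum is the limit over symmetric intervals. It follows from the work of Aizenman and Warzel [13] (see [14, Proposition 2.2]) that $Q_\infty$ is the large-$N$ limit in distribution of the GUE statistic in [1].

**Corollary 3.** *On RH and the GUE conjecture, for every positive integer $m$ and real $a$, the averages of $Q^m$ and $e^{aQ}$ over $[T_0,T]$ converge as $T\to\infty$ to the expectations of $Q_\infty^m$ and $e^{aQ_\infty}$, which are finite.*

*Proof.* On these hypotheses, Sodin [14, Corollary 2.3] proved that $\Xi(x+2\pi z/L)/\Xi(x)$ converges in distribution, locally uniformly in $z$, to the symmetric product $\prod_j(1-z/w_j)$. The first two derivatives at $z=0$ therefore converge jointly. The elementary factor in (3.1) changes $S_1/L$ and $S_2/L^2$ by $o(1)$, so $Q$ converges in distribution to $Q_\infty$.

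Summing (6.1) over dyadic intervals shows that $Q^Q$ has bounded mean on $[T_0,T]$. Hence $Q^m$ and $e^{aQ}$ are uniformly integrable, and their averages converge. $\square$

## 7. Numerical bounds in the large-$T$ limit

We have not computed the constant in Theorem 1. For fixed $q$, however, the sharp inequality (2.5) gives a fully explicit result.

**Theorem 3.** *On RH, for every positive integer $k$ and $k<q\le2k$,*

$$\limsup_{T\to\infty}\frac1T\operatorname{meas}\{T\le x\le2T:\ Q(x)>q\}\le\frac{k!}{3^k(q-k)^{2k}}.\tag{7.1}$$

*Proof.* Keep $k$ fixed, so that $\tau\to\infty$. By (3.8) and partial summation, the variance of $F$ tends to $4\int_0^1v(1-v)^2dv=\frac13$. Also $\sum_{p\le X}4v_p^2(1-v_p)^2=o(X)$. Equation (A.5) of Appendix 2 then gives

$$\langle|F|^{2k}\rangle\le k!\,3^{-k}+o(1).\tag{7.2}$$

In (3.7), the first term is $k+o(1)$. By (A.4), the contribution of squares and higher powers of primes has mean square $O(\tau^{-2})$.

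Fix $0<r<q-k$. By Markov's inequality, $|A-iB-k|\le r$ outside a set of relative measure at most $k!\,3^{-k}r^{-2k}+o(1)$. Outside that set, $0<k-r\le A\le k+r$, and so

$$A^2+B^2\le2kA-k^2+r^2=(k+r)A-(k-r)(k+r-A)\le(k+r)A.$$

On RH we have $E=O(T^{-2})$, so (2.5) gives $Q\le k+r+o(1)<q$. Now let $r$ increase to $q-k$. $\square$

Table 1 compares (7.1), for $k=q/2$, with the Poisson tail $2\operatorname{erfc}(t_c\sqrt{q/2})$ obtained by integrating the asymptotic formula (1.3). The upper bound for zeta is already the smaller at $q=4$.

| $q$ | 4 | 6 | 8 | 10 |
|---|---|---|---|---|
| zeta (upper bound, on RH) | $1.4\times10^{-2}$ | $3.1\times10^{-4}$ | $4.6\times10^{-6}$ | $5.1\times10^{-8}$ |
| Poisson (asymptotic formula) | $1.8\times10^{-2}$ | $2.7\times10^{-3}$ | $4.4\times10^{-4}$ | $7.2\times10^{-5}$ |

Table 1. Probability that $Q$ exceeds $q$.

## 8. Concluding remarks

Tuck observed both that $Q$ is non-negative and that it is seldom large. At large heights the first is a familiar consequence of RH, and we have shown that the second is a consequence too. On RH, a value of $Q$ appreciably above $k$ requires a large fluctuation in a sum over the primes below $T^{1/k}$, and those primes behave independently up to the $2k$th moment.

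The theorem also shows why records are set so slowly. A unit interval meets $O(L)$ cells. So on RH, for almost all unit intervals in $[T,2T]$, the maximum of $Q$ is at most $(1+o(1))\log\log T/\log\log\log T$.

All our results are upper bounds. We have not proved that $Q$ is unbounded for zeta, and we do not claim that (1.6) is the true rate: random-matrix theory suggests an exponent of order $-q^2$ (compare [7]).

The example (2.8) suggests why the present method stops at order $-q\log q$. A lattice of $q$-fold zeros with the correct mean density has no nonzero Fourier component below the frequency $L/q$. Prime sums shorter than $T^{1/q}$ cannot detect it, and for longer sums the mean value theorem controls only about $2q$ moments. This is a heuristic explanation, not a proof of optimality.

## Appendix 1. Zeros off the critical line

Here we prove Lemma 3. The zeros with $x_n\notin(0,3T]$ contribute $O(X^{1/2}L/T)$ to (3.4). Together with the term $C/x^2$, this is less than $\frac12$. Let $\sum'$ run over the complex zeros with $0<x_n\le3T$. Then $E>1$ implies

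$$E_1(x)\equiv{\sum}'\frac{r_n^2}{(x-x_n)^2}>\frac12,\qquad r_n=\frac{X^{|y_n|/2}}\kappa\ge\frac{2k}L\ge h.\tag{A.1}$$

Discard the cells that meet one of the intervals $|x-x_n|<r_n$. Their total length is at most $4\sum'r_n$.

Across any remaining cell, each $|x-x_n|$ varies by a factor at most $2$. So if $E_1>\frac12$ at one point of the cell, then $E_1>\frac18$ throughout it. The integral of $E_1$ over the remaining cells is at most $2\sum'r_n$, so the cells of this kind have total length at most $16\sum'r_n$. The fraction to be estimated is thus

$$\ll\frac k{TL}{\sum}'X^{|y_n|/2}.\tag{A.2}$$

Selberg's density theorem [15] states that the number of zeros with $0<x_n\le3T$ and $|y_n|>y$ is $O(T^{1-y/4}L)$, uniformly for $0\le y\le\frac12$. By partial summation, $\sum'T^{|y_n|/8}\ll TL$. Since $k\ge16$, we have $X^2\le T^{1/8}$, and Hölder's inequality gives

$${\sum}'X^{|y_n|/2}\le\left({\sum}'1\right)^{3/4}\left({\sum}'X^{2|y_n|}\right)^{1/4}\ll\delta(T)^{3/4}\,TL.\tag{A.3}$$

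Lemma 3 follows from (A.2) and (A.3).

## Appendix 2. Large values of prime sums

Here we prove Lemma 4, by the usual moment argument (compare [10, Lemma 3]). The mean value theorem of Montgomery and Vaughan [16] states that

$$\int_T^{2T}\Big|\sum_\ell b_\ell\,\ell^{-ix}\Big|^2dx=\sum_\ell|b_\ell|^2\,(T+O(\ell)).\tag{A.4}$$

Write $g=G^m=\sum_{\ell\le T}b_\ell\,\ell^{-ix}$. For $\ell=\prod p^{\alpha_p}$, the coefficient $b_\ell$ is $\prod(a_p/\sqrt p)^{\alpha_p}$ times a multinomial coefficient, which is at most $m!$. Hence

$$\sum|b_\ell|^2\le m!\,V^m,\qquad\sum\ell\,|b_\ell|^2\le m!\Big(\sum|a_p|^2\Big)^m,$$

and so

$$\langle|G|^{2m}\rangle\le m!\,V^m+O\!\left(\frac{m!}T\Big(\sum_{p\le Y}|a_p|^2\Big)^m\right).\tag{A.5}$$

Since $\ell\le T$, (A.4) also gives $\langle|g|^2\rangle\ll m!\,V^m$ and $\langle|g'|^2\rangle\ll L^2m!\,V^m$, with constants independent of $m$. On any cell,

$$\max|g|^2\le\frac1h\int_{\text{cell}}|g|^2\,dx+2\int_{\text{cell}}|gg'|\,dx.\tag{A.6}$$

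Summing over cells and using Cauchy–Schwarz, we find that the mean over cells of $\max|G|^{2m}$ is $O(m!\,V^m)$. Lemma 4 follows from Markov's inequality and $m!\le m^m$.
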